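# On Mixed Equilibria of Altruistic Public Goods Games on Trees: A Dichotomy for Double Spiders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary networked public goods (BNPG) game with altruism, a player adds to her own utility $a$ times the benefit of each neighbour she cares about. Maiti and Dey showed that the existence of a pure equilibrium can be decided in polynomial time on trees, just as for selfish players. We show that altruism does change the complexity of mixed equilibria. We consider heterogeneous games with arbitrary non-decreasing externality functions, written in binary, in which everyone cares about all her neighbours. The network is a double spider, that is, two adjacent hubs with any number of paths attached. For $a=0$ and $a=1$ we compute an exact equilibrium in polynomial time. For every other fixed rational $a>0$, computing an $\varepsilon$-Nash equilibrium with $\varepsilon$ given in binary is PPAD-complete, even if every attached path has at most 23 vertices. High precision is needed for this hardness: on any tree, with externalities in $[0,1]$, inverse-polynomial precision can be reached in quasi-polynomial time.

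## 1 Introduction

A person who gets vaccinated pays a private cost and benefits the people around her. A binary networked public goods (BNPG) game models such choices on a graph. Each player decides whether to invest, and her benefit depends on the number of investors among herself and her neighbours [18]. Yu, Kempe and Vorobeychik [17] added altruism: a player also values the benefits of some of her neighbours, with weight $a$.

Maiti and Dey [12] asked on which networks the behaviour of such players can be predicted efficiently. They extended the polynomial-time test for a pure strategy Nash equilibrium (PSNE) on trees from selfish to altruistic players. A PSNE need not exist, however, and then a prediction has to be a mixed equilibrium. They proved that finding one is PPAD-hard on general networks, by simulating a selfish game on a directed graph.

This leaves two questions. Does a tree network also make mixed equilibria easy? And can altruism itself cause hardness, on networks where the selfish game is tractable? We answer both for equilibria of high precision.

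### 1.1 Contribution

Altruism is *uniform* if every player cares about all her neighbours. A *double spider* is a tree with two adjacent vertices, the *hubs*, such that all other vertices have degree at most two. The paths left after deleting the hubs are its *legs*.

| Input graph type | $a=0$ | $a=1$ | Any other fixed rational $a>0$ |
|---|---|---|---|
| Path | P [9] | **P** | not addressed |
| Double spider | **P** | **P** | **PPAD-complete** |
| Tree | not addressed | **P** | **PPAD-complete** |

*Table 1. Computing an $\varepsilon$-Nash equilibrium of a heterogeneous BNPG game with uniform altruism. All numbers, including $\varepsilon$, are in binary. Bold entries are proved here.*

Our main result is the dichotomy in the middle row. The case $a=1$ is a simple potential argument [Theorem 1]. For $a=0$ we find an exact rational equilibrium in polynomial time, however many legs there are [Theorem 2]. For every other $a$ the problem is PPAD-complete, even with legs of at most 23 vertices [Theorem 4]. Thus any fixed departure from selfishness or from full altruism, however small, makes the problem as hard as finding approximate equilibria of general games.

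The hard instances have exponentially small $\varepsilon$. With externalities in $[0,1]$, this cannot be improved to inverse-polynomial $\varepsilon$ on trees unless PPAD has quasi-polynomial algorithms [Theorem 3].

The main obstacle to hardness is that the neighbours of a hub see one another only through a single function, the benefit of the hub. This function is the same for all of them and treats them all alike. We show that it can nevertheless execute a program. When the investment probabilities lie at widely separated distances from a common value, each neighbour reads one of two running sums and adds to the other. Two such sums suffice to evaluate any Boolean circuit.

### 1.2 Related Work

Yu et al. [18] began the algorithmic study of BNPG games. Uniform altruism towards neighbours appears in the inoculation games of Meier et al. [13]. Papadimitriou and Peng [15] proved PPAD-hardness for public goods games on directed networks, and Do Dinh and Hollender [8] made it tight. These results, and that of [12], hold for constant $\varepsilon$ and use networks with cycles.

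For two-action graphical games, Kearns, Littman and Singh [11] gave an approximation scheme on bounded-degree trees. Elkind, Goldberg and Goldberg [9] gave a polynomial-time exact algorithm on paths and proved PPAD-hardness for bounded pathwidth. Deligkas, Fearnley and Savani [7] proved PPAD-hardness for tree polymatrix games with twenty actions. Our players have two actions, but altruism lets them affect one another at distance two. So Theorem 4 is not a statement about graphical games on trees.

Several of our tools are borrowed.

- Lemma 1 follows [9, 11], and Lemma 2 is an algorithmic form of the mountain climbing argument [16].
- Chen, Durfee and Orfanou [4] used probabilities at separated scales to prove hardness for anonymous games with seven actions. Their players have individual payoff functions of the aggregate, whereas the neighbours of a hub share one.
- We use matching pennies gadgets and averaging over samples [5], undoing a computation [1], and computing with piecewise affine maps of the plane [14].

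## 2 Preliminaries

Let $\mathcal G$ be an undirected graph on $n$ players, and let $N[v]$ consist of $v$ and her neighbours. Player $v$ chooses $x_v\in\{0,1\}$, and $n_v$ is the number of her neighbours who choose 1. She has a non-decreasing externality function $g_v\ge0$, a cost $c_v\geq 0$, and a set $N_v$ of neighbours she cares about. Her utility is
$$U_v(\mathbf x)=g_v(x_v+n_v)+a\sum_{u\in N_v}g_u(x_u+n_u)-c_vx_v .$$
The functions $g_v$ are given as tables of rationals in binary. Except in Theorem 3, altruism is uniform, so $N_v=N[v]\setminus\{v\}$.

### 2.1 Mixed Equilibria

In a mixed profile $p$, each player $v$ invests independently with probability $p_v$. Put
$$P_u(p)=\mathbb E\,[g_u(x_u+n_u)].$$
This is a symmetric multilinear polynomial in the variables of $N[u]$. It can be evaluated in polynomial time by computing the distribution of the number of investors. The *incentive* of $v$, her expected gain from playing 1 instead of 0, is
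$$D_v(p)=\partial_vP_v+a\sum_{u\in N_v}\partial_vP_u-c_v. \tag{1}$$

As in [12], we use the well-supported notion of approximation. The profile $p$ is an *$\varepsilon$-Nash equilibrium* if, for every $v$,
$$D_v>\varepsilon\ \Rightarrow\ p_v=1,\qquad D_v<-\varepsilon\ \Rightarrow\ p_v=0 .$$
Exact equilibria, with $\varepsilon=0$, are the fixed points of the continuous map
$$p\mapsto\big(\min\{1,\max\{0,\ p_v+D_v(p)\}\}\big)_v . \tag{2}$$

### 2.2 Standard Results

**Fact 1** ([7, Theorem 3.6 of the full version], building on [3]). Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit whose gates are constants, addition, subtraction and multiplication by a constant, each truncated to $[0,1]$. It is PPAD-hard to find $\xi$ with $\|F(\xi)-\xi\|_\infty\le 1/10$.

Such an $F$ can be evaluated at rational points in polynomial time. A Lipschitz constant of polynomial bit length can be read off the circuit.

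**Fact 2** (Browder [2]). Let $f:[0,1]\times[0,1]^m\to[0,1]^m$ be continuous. The set $\{(x,p):f(x,p)=p\}$ has a connected subset that meets both $x=0$ and $x=1$.

**Fact 3** ([6]). Take two equally long lists of probabilities in $[0,1/2]$ whose power sums of degrees $1,\dots,d$ agree. The corresponding sums of independent Bernoulli variables have total variation distance at most $13(d+1)^{1/4}2^{-(d+1)/2}$.

## 3 Results for the Tractable Cases

Statements marked ($\star$) are proved in Section 6.

**Theorem 1.** *For uniform altruism with $a=1$, a PSNE exists and can be computed in polynomial time when the input network is a tree.*

*Proof.* A deviation by $v$ changes $U_v$ and the welfare $\sum_u(g_u(x_u+n_u)-c_ux_u)$ by the same amount. So a profile of maximum welfare is a PSNE.

To find one, root the tree. For each vertex, and each pair of actions for it and its parent, compute the maximum welfare of its subtree. This is done by adding the children one at a time and recording how many of them invest. ∎

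Now let $a=0$, so that each incentive depends only on the player's neighbours. We first describe a single leg. The *pieces* of a finite set $C$ with $\{0,1\}\subseteq C\subset[0,1]$ are its points and the open intervals between consecutive points. A *cell* of $C\times C'$ is a product of a piece of $C$ and a piece of $C'$.

**Lemma 1.** *Let $a=0$, and let $v_1,\dots,v_m$ be a leg attached to a hub $v_0$. Let $T$ be the set of pairs $(p_{v_0},p_{v_1})$ that extend to a profile of the leg in which $v_1,\dots,v_m$ all best respond. In polynomial time we can*

1. *compute rational sets $C_0,C_1$ and write $T$ as a union of cells of $C_0\times C_1$;*
2. *compute an extension of any given rational point of $T$.*

*Moreover, $T$ contains a walk along grid edges from $p_{v_0}=0$ to $p_{v_0}=1$.*

*Proof.* Define $T_j$ in the same way for the pair $(p_{v_j},p_{v_{j+1}})$ and the players $v_{j+1},\dots,v_m$. Put $T_m=[0,1]^2$, with a dummy second coordinate. Each $T_j$ is closed, being a projection of a compact set.

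Write $D_{j+1}(x,z)$ for the incentive of $v_{j+1}$ when $p_{v_j}=x$ and $p_{v_{j+2}}=z$. It is affine in each argument. Let $C_m=C_{m+1}=\{0,1\}$. Let $C_j$ consist of $0$, $1$ and the isolated zeros in $[0,1]$ of the functions $D_{j+1}(\cdot,c)$ for $c\in C_{j+2}$. Then $|C_j|\le|C_{j+2}|+2$, and bit lengths grow only additively.

Suppose $T_{j+1}$ is a union of cells of $C_{j+1}\times C_{j+2}$, and let $y$ range over one piece of $C_{j+1}$. The set $\{z:(y,z)\in T_{j+1}\}$ is then a fixed union of closed intervals with endpoints in $C_{j+2}$. We have $(x,y)\in T_j$ exactly when some $z$ in this set satisfies

- $D_{j+1}(x,z)\le0$, if $y=0$;
- $D_{j+1}(x,z)=0$, if $0<y<1$;
- $D_{j+1}(x,z)\geq0$, if $y=1$.

This depends only on the signs of $D_{j+1}(x,\cdot)$ at the endpoints, and these signs are constant on each piece of $C_j$. So $T_j$ is a union of cells of $C_j\times C_{j+1}$, and we can list them. A suitable $z$ is an endpoint or the zero of $D_{j+1}(x,\cdot)$, which gives extensions of polynomial bit length.

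Finally, apply Fact 2 to the map (2) of the leg, with $p_{v_0}$ as the parameter. It shows that a component of $T=T_0$ meets both sides of the square. This component is a closed connected union of cells, so its grid edges contain the required walk. ∎

Fix a hub, and let $0=x_0<\dots<x_r=1$ be the union of $\{0,1\}$ and the sets $C_0$ of its legs. We call this the *grid of the hub*. Subdivide the walk of each leg at these values. A position on a walk has *level* $\ell$ if its first coordinate is $x_\ell$. Each step either keeps the level, or changes the level by one and keeps the second coordinate.

A *state* consists of a probability $x$ for the hub and, for each of its legs, a probability $p$ with $(x,p)$ in the set $T$ of that leg. An *elementary move* is a segment of states along which only one coordinate changes. Let $S_0$ and $S_1$ be the states in which all walks are at their start and at their end, respectively.

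**Lemma 2.** *Suppose the states are coloured with two colours by a polynomial-time rule, and $S_0,S_1$ have different colours. In polynomial time we can find an elementary move whose ends have different colours. The coordinates of its ends are grid values.*

*Proof.* A *configuration* consists of a level and one position of that level on each walk. It determines a state, and hence has a colour. Call two configurations of levels $\ell\le h$ *linked with gap $h-\ell$* if each walk stays within the levels $[\ell,h]$ between its two positions. The start and end configurations are linked with gap $r$.

We show that a linked pair can be joined by a polynomially long sequence of configurations, in which consecutive members either are linked with a smaller gap or differ by an elementary move. The lemma follows by repeatedly passing to a consecutive pair of different colours.

If the gap is zero, move the walks one at a time, step by step.

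Otherwise, consider the part of one walk between its two positions. List its visits to the levels $\ell$ and $h$, and group consecutive visits to the same level. Cut it at one visit in each group, using its two ends in the first and last groups. This gives an odd number of sections. Each section joins level $\ell$ to level $h$. Read from its end of level $\ell$, it makes all its visits to $\ell$ before its first visit to $h$. By traversing last sections back and forth, we give all walks the same number of sections. It remains to traverse one section of each walk simultaneously.

Read these sections from level $\ell$, and let $S,S'$ be the configurations at their ends. Let $V$ consist of the positions just before the first visit to $h$. Let $V'$ consist of the positions just after the last visit to $\ell$. Then:

- $S$ and $V$ are linked within $[\ell,h-1]$.
- $V'$ and $S'$ are linked within $[\ell+1,h]$.
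- If $h-\ell\ge2$, then $V'$ and $V$ are linked within $[\ell+1,h-1]$. If $h-\ell=1$, they differ by an elementary move that changes only $x$.

So the sequence $S,V,V',S'$ is as required. ∎

**Theorem 2.** *For $a=0$, an exact rational Nash equilibrium can be computed in polynomial time when the input network is a double spider.*

*Proof.* Let $x$ and $y$ be the probabilities of the two hubs, and let $x_0,\dots,x_r$ and $y_0,\dots,y_s$ be their grids. In a state $S$ of the first hub, its incentive is an affine function $D_S(y)$.

For any $x\in[0,1]$ and any affine function $D$, let the *type* of $(x,D)$ consist of the piece containing $x$ and the signs of $D(y_0),\dots,D(y_s)$. There are $O(rs)$ types, and the pairs of a given type form a convex set. The type of a state $S$ is the type of $(x,D_S)$.

**Collecting states.** Start a list with $S_0$. While the type of $S_1$ does not occur in the list, colour each state according to whether its type occurs, and apply Lemma 2. By multilinearity, $(x,D_S)$ travels along a segment during the resulting elementary move. Add to the list one rational state for each type on this segment.

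Every round adds a type, so the process takes polynomial time. The union of the convex sets of the listed types stays path-connected. At the end there is therefore a continuous path $(x(\theta),D_\theta)$, $\theta\in[0,1]$, with $x(0)=0$ and $x(1)=1$, all of whose points have listed types. In the same way we obtain a list and a path $(y(\theta'),D'_{\theta'})$ for the second hub.

**Two listed states give an equilibrium.** Apply Brouwer's theorem to the map
$$(\theta,\theta')\mapsto\big(\theta+D_\theta(y(\theta')),\ \theta'+D'_{\theta'}(x(\theta))\big),$$
truncated to $[0,1]^2$. At a fixed point write $x=x(\theta)$ and $y=y(\theta')$. Then $D_\theta(y)>0$ implies $x=1$, and $D_\theta(y)<0$ implies $x=0$. The same holds for the other hub.

Let $I\ni x$ and $J\ni y$ be the pieces, and let $S,S'$ be listed states of the two types at the fixed point. The signs that an affine function takes on a piece are determined by its signs on the grid. Hence there is $\hat y\in J$ at which $D_S$ has the sign of $D_\theta(y)$. Likewise there is $\hat x\in I$ at which $D_{S'}$ has the sign of $D'_{\theta'}(x)$.

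Replace the hub probabilities in $S$ and $S'$ by $\hat x$ and $\hat y$. They remain states, because every set $T$ is a union of cells. Since $\{0\}$ and $\{1\}$ are pieces, both hubs now best respond.

The algorithm tries all pairs of listed states. For each pair, finding $\hat x$ and $\hat y$ in the respective pieces so that both hubs best respond amounts to two linear conditions in one variable each. Lemma 1 then supplies the probabilities along the legs. ∎

For approximate equilibria, the dynamic program of [11] extends to altruistic players and unbounded degrees by means of Fact 3.

**Theorem 3 ($\star$).** *Fix a rational $a\geq0$. Let the input network be a tree, let the sets $N_v$ be arbitrary sets of neighbours, and let every $g_v$ take values in $[0,1]$. For $0<\varepsilon\le 1/2$, an $\varepsilon$-Nash equilibrium can be computed in time $(n/\varepsilon)^{O(\log^2(n/\varepsilon))}$ times a polynomial in the input size.*

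## 4 Results for All Other Strengths of Altruism

Throughout this section, altruism is uniform and $a>0$ is a fixed rational different from 1. We use the centred variables $q_v=p_v-\frac12\in[-\frac12,\frac12]$. A polynomial is symmetric and multilinear in $p$ exactly when it is so in $q$.

**Lemma 3.** *Assign to each vertex $u$ any rational $c_u$ and any symmetric multilinear rational polynomial $P_u$ in the variables of $N[u]$. In polynomial time we can construct a BNPG game on the same graph, with externalities in $[0,1]$, whose incentives are those of (1) times a common positive factor.*

*Proof.* Let $g_u(k)$ be the value of $P_u$ at a pure profile with $k$ investors in $N[u]$. Add $M(k+1)$ to every $g_u(k)$, and add $M(1+a\deg v)$ to every $c_v$. This preserves all incentives. For large $M$ the functions are non-negative and non-decreasing, and the costs are non-negative. Finally, divide all of them by a common number. ∎

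We therefore specify games by polynomials and costs of either sign, and we scale $\varepsilon$ by the same factor at the end. Unspecified polynomials and costs are zero.

Some players will be *idle*: their costs are so large that they never invest in an $\varepsilon$-Nash equilibrium. They affect no count, so we omit their variables from all polynomials. The table entries that are then never used are filled in arbitrarily. An idle player's polynomial still matters to her altruistic neighbours.

The number $\varepsilon$ is chosen last. We write $x\approx y$ if $|x-y|\le K\varepsilon$ in every $\varepsilon$-Nash equilibrium with $\varepsilon\le1/K$. Here $K$ has polynomial bit length and can be computed from the coefficients of the game.

### 4.1 Legs

**Lemma 4.** *Suppose that at an $\varepsilon$-Nash equilibrium two players $s,t$ have*
$$D_s=\alpha(q_t-\xi),\qquad D_t=\alpha'(q_s-\zeta),$$
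*where $\alpha\alpha'<0$, $|\xi|,|\zeta|\le\frac13$ and $\varepsilon<\min\{|\alpha|,|\alpha'|\}/6$. Then $|D_s|,|D_t|\le\varepsilon$.*

*Proof.* Suppose $|D_s|>\varepsilon$. Then $q_s=\pm\frac12$, with the sign of $D_s$. Hence $|D_t|>\varepsilon$, and $D_t$ has the sign of $\alpha'D_s$. By the same argument $D_s$ has the sign of $\alpha D_t$. This contradicts $\alpha\alpha'<0$. The case $|D_t|>\varepsilon$ is symmetric. ∎

The lemma concerns a single profile, so $\alpha,\alpha',\xi,\zeta$ may depend on that profile.

**Lemma 5.** *Let $J,J'$ be rationals with $JJ'<0$. Two players $u,v$ can be joined by a path with four new inner vertices that contributes $\approx Jq_v$ to $D_u$ and $\approx J'q_u$ to $D_v$. It contributes nothing to the incentives of the other existing players.*

*Proof.* Take the path $u,e,s,t,e',v$, with $e$ and $e'$ idle. Let $\kappa=2\max\{|J|,|J'|\}$, and put
$$P_e=\tfrac\kappa a\,q_uq_s,\qquad P_{e'}=\tfrac\kappa a\,q_tq_v,\qquad P_s=\beta q_sq_t,\qquad P_t=\beta'q_sq_t .$$
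Since $a^2\neq1$, we can solve
$$\beta+a\beta'=-\kappa^2/J',\qquad \beta'+a\beta=-\kappa^2/J.$$
Then
$$D_s=-\frac{\kappa^2}{J'}\Big(q_t-\frac{J'}{\kappa}q_u\Big),\qquad D_t=-\frac{\kappa^2}{J}\Big(q_s-\frac{J}{\kappa}q_v\Big).$$
By Lemma 4, $\kappa q_s\approx Jq_v$ and $\kappa q_t\approx J'q_u$. These are the contributions to $D_u$ and $D_v$. ∎

Let $\operatorname{cl}(x)$ be the point of $[-\frac12,\frac12]$ nearest to $x$. A *ramp* is a function
$$f(x)=\pi+h\operatorname{cl}(\lambda x+\mu)$$
with rational coefficients and $h\lambda\ne0$. If $f$ is non-decreasing, we may take $h,\lambda>0$.

**Lemma 6.** *Let $r$ denote the incentive of a player $v$ in a given game. Let $f$ be a non-decreasing ramp with values in $[-\frac14,\frac14]$. We can attach a path of 22 new players to $v$ so that $q_v\approx f(r)$, without changing the incentives of the other existing players.*

*Proof.* Choose $K>0$ with $|r|\le K/4$ at all profiles, and put $\rho=|1-a|/(4+4a)$. Take six new players $1,\dots,6$. Join the pairs $(v,1)$, $(1,2)$, $(2,3)$ and $(3,4)$ by paths from Lemma 5. Join $(4,5)$ and $(5,6)$ by edges, and put
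$$P_5=\frac{q_4q_5+q_4q_6+q_5q_6}{4a},\qquad P_6=-\frac{q_5q_6}{4a}.$$
Choose the coefficients in Lemma 5, and the costs of players 1 and 2, so that
$$
\begin{aligned}
D_v&\approx r-Kq_1, & D_1&\approx q_v-\pi-hq_2,\\
D_2&\approx \lambda Kq_1+\mu-\tfrac4\rho q_3, &&\\
D_3&\approx\rho q_2-q_4, & D_4&\approx q_3+\tfrac14(q_5+q_6),\\
D_5&=\tfrac1{4a}\big(q_4+(1-a)q_6\big),\quad & D_6&=\tfrac1{4a}\big(aq_4-(1-a)q_5\big).
\end{aligned}
$$
Each of the four pairs has coefficients of opposite signs, as Lemma 5 requires. We now apply Lemma 4 three times.

- For $(3,4)$ it gives $q_4\approx\rho q_2$ and $q_3\approx-\frac14(q_5+q_6)$.
- By the choice of $\rho$, it then applies to $(5,6)$. It gives $q_5\approx aq_4/(1-a)$ and $q_6\approx-q_4/(1-a)$. Hence $q_3\approx q_4/4\approx\rho q_2/4$.
- For $(v,1)$ it gives $Kq_1\approx r$ and $q_v\approx\pi+hq_2$.

Consequently $D_2\approx\lambda r+\mu-q_2$. The equilibrium condition of player 2 gives $q_2\approx\operatorname{cl}(\lambda r+\mu)$, and so $q_v\approx f(r)$. ∎

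In particular, $q_v$ stays near the range of $f$ whatever happens elsewhere in the game.

### 4.2 Hubs

The next lemma constructs the externality function of a hub. Its variables are ordered and divided into two classes. After rescaling, the derivative with respect to one variable is the sum of the *earlier* deviations in the *other* class, up to a small error.

**Lemma 7.** *Let $\varphi\in\{0,1\}^d$ and $\sigma\in\{-1,1\}^d$, and let $Z\ge1$ and $0<\delta\le1/100$ be rational. Put $\delta_k=\sigma_k\delta^{\,d+1-k}$ and $\pi_k=\frac16+\delta_k$. In polynomial time we can compute a symmetric multilinear polynomial $P(q_1,\dots,q_d)$ and a number $R\geq 1$ with the following properties.*

1. *On $[-\frac12,\frac12]^d$ we have $|\partial_kP-\varphi_k|\le R$.*
2. *Let $q=\pi+\gamma z$ lie in this cube, where $0<\gamma\le1$ and $\|z\|_\infty\le Z$. Then $|\partial_kP-\varphi_k|\le R\gamma$. Moreover, the number*
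$$y_k=(-1)^{\varphi_k}\,\frac{\delta_k}{\gamma}\,(\partial_kP-\varphi_k)$$
*satisfies*
$$\Big|\,y_k-\sum_{j<k:\ \varphi_j\ne\varphi_k}z_j\Big|\le2\delta dZ+R\gamma. \tag{3}$$

*Proof.* The numbers $\pi_k$ are distinct. Put
$$P(q)=\sum_{k=1}^d\varphi_k\,\frac{\prod_{j=1}^d(q_j-\pi_k)}{\prod_{j\ne k}(\pi_j-\pi_k)} .$$
This polynomial is symmetric and multilinear, and $\partial_kP(\pi)=\varphi_k$. Its values at pure profiles are computable in polynomial time. They also give bounds of polynomial bit length on its first three derivatives over the cube.

Every symmetric multilinear polynomial satisfies $\partial_jP-\partial_kP=(q_k-q_j)\,\partial_j\partial_kP$. Hence, for $j\ne k$,
$$\partial_j\partial_kP(\pi)=\frac{\varphi_j-\varphi_k}{\delta_k-\delta_j}.$$
For a suitable $R$, Taylor's theorem gives the two bounds on $|\partial_kP-\varphi_k|$, and also
$$\Big|\,y_k-\sum_{j:\ \varphi_j\ne\varphi_k}\frac{z_j}{1-\delta_j/\delta_k}\Big|\le R\gamma .$$
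If $j<k$, then $|\delta_j/\delta_k|\le\delta$, so the coefficient of $z_j$ is within $2\delta$ of 1. If $j>k$, then $|\delta_j/\delta_k|\ge1/\delta$, so it is within $2\delta$ of 0. This proves (3). ∎

### 4.3 Programs with Two Registers

A *program* acts on real registers $A$ and $B$. It is a list of instructions of the forms
$$A\leftarrow A+f(B),\qquad B\leftarrow B+f(A),\qquad \text{report }\theta B,$$
where $f$ is a ramp and $\theta>0$ is rational. The first two forms are *updates*. An update is undone by the same update with $-f$ in place of $f$.

A *$(C,\eta)$-run* is an execution in which the following errors are allowed.

- Both registers may be perturbed by at most $\eta$, initially and after each instruction.
- Each reported number may be off by at most $\eta$.
- Each report may also add to $A$ any number of absolute value at most $C$.

The *value* of a run is the sum of the reported numbers.

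**Lemma 8.** *Let $F$ be as in Fact 1, with Lipschitz constant $L$ in the maximum norm. Let $Q=2^b-1\ge20(L+1)$, let $i\in\{1,2\}$, and let $C\geq1$ be rational. In polynomial time we can construct a program and a rational $\eta>0$ such that, for every $\xi\in[0,1]^2$, every $(C,\eta)$-run from $(A,B)=Q\xi$ has*

- *value at least $\frac12$ if $F_i(\xi)-\xi_i>\frac1{10}$;*
- *value at most $-\frac12$ if $F_i(\xi)-\xi_i<-\frac1{10}$.*

*Proof.* Take a polynomial-size circuit of AND and NOT gates that decides, for $k\in\{0,\dots,Q\}^2$, whether $F_i(k/Q)\ge k_i/Q$. We first consider runs without errors.

**Evaluating the circuit.** Call the registers *good* if both fractional parts lie in $[\frac1{20},\frac{19}{20}]$. For integers $t$ and $c\neq0$, the instruction "if $A\ge t$, add $c$ to $B$" is then performed by a ramp whose slanted part lies in $[t-\frac1{20},t+\frac1{20}]$. The same holds with the registers exchanged. Such instructions preserve the fractional parts, so we speak only of the integer parts.

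Suppose $0\le A<2^\ell$ and $0\le B<2^m$. For $j=0,\dots,\ell-1$, execute:

> if $A\ge2^{\ell-1-j}$, add $2^{m+j}$ to $B$;
>
> if $B\ge2^{m+j}$, subtract $2^{\ell-1-j}$ from $A$.

The second test succeeds exactly when the first does. So this *transfer* empties $A$ and places its bits, in reverse order, above those of $B$. One transfer gathers all $2b$ input bits in a single register.

When the receiving register is empty, take $m=2$ and increase the amounts $2^{m+j}$ by 1 for two chosen bits. The two lowest positions then receive the sum of these bits, and the higher of the two positions holds their AND. If we use one chosen bit and an unconditional 1 instead, the lowest position holds its negation. Nothing carries out of these two positions, so the tests remain correct. With one transfer per gate, in alternating directions, we evaluate the circuit.

After one more transfer if necessary, all bits are in $A$. Transfer them until the output bit occupies the highest remaining position of $A$. Then add to $B$ a ramp of $A$ with range $[-M,M]$ that equals $M$ if this bit is 1 and $-M$ if it is 0.

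Ramps are bounded. We can therefore choose $M$ to be at least 100 times $|B|$ before this last step, for all starting values in $[0,Q+1]^2$, good or not. Then $|B/M|\le1.01$ always. If the registers were good, $B/M$ is within $0.01$ of $1$ or $-1$, according to the output bit.

**Five samples.** For $j=0,\dots,4$, the program does the following.

1. Add $j/5$ to both registers, using ramps that are constant on the relevant range.
2. Perform the evaluation above.
3. Report $B/M$.
4. Undo the updates of steps 1 and 2 in reverse order.

Each round restores the registers exactly. For each coordinate, at most one value of $j$ gives a fractional part outside $[\frac1{20},\frac{19}{20}]$. So at least three rounds are good.

In every round the integer parts $k$ satisfy $\|k/Q-\xi\|_\infty\le1/Q$. Hence $F_i(k/Q)-k_i/Q$ is within $\frac1{20}$ of $F_i(\xi)-\xi_i$. If the latter exceeds $\frac1{10}$, the value is at least $3(0.99)-2(1.01)=0.95$. The negative case is symmetric.

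**Errors.** The value is a Lipschitz function of the errors, with a constant of polynomial bit length. So we can compute $\eta_0\in(0,1)$ such that the conclusion holds for all $(\eta_0,\eta_0)$-runs.

It remains to tolerate the large disturbance $C$. Let $K\ge2C/\eta_0$. The four steps
$$B\leftarrow B+A,\quad A\leftarrow A+(K-1)B,\quad B\leftarrow B-A/K,\quad A\leftarrow A-K(K-1)B$$
map $(A,B)$ to $(KA,B/K)$. They are updates, because a non-constant linear function agrees with a ramp on any prescribed bounded interval.

Replace each instruction "report $\theta B$" by these four steps, then "report $K\theta B$", and then the inverses of the four steps in reverse order. The disturbance now changes $A$ by at most $C/K\le\eta_0/2$. For a small enough $\eta$ of polynomial bit length, every $(C,\eta)$-run of the new program thus gives an $(\eta_0,\eta_0)$-run of the old one with the same value. ∎

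### 4.4 The Reduction

**Lemma 9 ($\star$).** *Computing an $\varepsilon$-Nash equilibrium of a BNPG game with altruism, with $\varepsilon>0$ given in binary, is in PPAD.*

**Theorem 4.** *Fix a rational $a>0$ with $a\ne1$. Computing an $\varepsilon$-Nash equilibrium of a heterogeneous BNPG game with uniform altruism, with all numbers including $\varepsilon$ given in binary, is PPAD-complete. This holds even when the externalities lie in $[0,1]$ and the input network is a double spider whose legs have at most 23 vertices.*

*Proof.* We reduce from the problem of Fact 1. Choose $Q$ as in Lemma 8, and put
$$C=1+\frac{6a^2(Q+1)}{|a^2-1|}.$$
Take the programs for $i=1,2$, with a common $\eta$. By appending updates, we may assume that they have the same length. Number the instructions of each program $3,\dots,d$. Let $Z$ exceed by at least 1 each of $C$, $Q$ and the absolute values of all ramps in the programs.

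**The hubs.** Take adjacent hubs $w_1,w_2$. Give $w_i$ one new neighbour for each instruction of program $i$. At either hub, index $w_1$ by 1, $w_2$ by 2, and the player of instruction $k$ by $k$.

Put $\varphi_k=1$ for $w_2$ and for updates of $B$. Put $\varphi_k=0$ for $w_1$, for updates of $A$ and for reports. Choose the signs $\sigma_k$ as follows.

- Let $\sigma_1=\sigma_2=1$.
- For an update with ramp $f$, choose $\sigma_k$ so that $x\mapsto f((-1)^{\varphi_k}\sigma_kx)$ is non-decreasing.
- For a report, let $\sigma_k$ be the sign of $a-1$.

Let $P_{w_1}$ and $P_{w_2}$ be given by Lemma 7, with a common $\delta$ and a common $R$. The values $\pi_1,\pi_2$ are the same at both hubs.

The construction has four parameters. They are chosen in this order: a small $\delta$, a large $\Lambda$, a small $\gamma$ and a small $\varepsilon$. Each requirement below involves only earlier choices and can be met with polynomially many bits. Constants in $O(\cdot)$ may depend on everything chosen before $\gamma$.

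We describe the legs at one hub $w$. Write $q_k=\pi_k+\gamma z_k$, and let $\pi_w,z_w,\varphi_w$ refer to the index of $w$ itself. Give the player of instruction $k$ the cost $a\varphi_k$. Before the rest of her leg is attached, her incentive is
$$r_k=a(\partial_kP_w-\varphi_k)=(-1)^{\varphi_k}\,\frac{a\gamma}{\delta_k}\,y_k,\qquad |r_k|\le aR .$$

**Legs for updates.** Let instruction $k$ be an update with ramp $f$. By the choice of $\sigma_k$, the quantity $\pi_k+\gamma f(y_k)$ is a non-decreasing ramp of $r_k$. For small $\gamma$ its values lie in $[-\frac14,\frac14]$. Attach the path of Lemma 6 for this ramp. Then
$$z_k\approx f(y_k). \tag{4}$$

**Legs for reports.** Let instruction $k$ be "report $\theta_kB$". Attach a single leaf $t$ to player $k$. Put
$$\kappa=8aR,\qquad G=-\frac{\Lambda\theta_k\delta_k}{a^2\pi_k},\qquad E=\frac1a+G\pi_w\Big(a-\frac1a\Big),$$
and
$$P_k=\kappa G\,q_wq_kq_t,\qquad P_t=\frac\kappa a(1-G\pi_w)\,q_kq_t,\qquad c_t=\kappa E\pi_k .$$
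By (1),
$$D_k=r_k+\kappa(1+G\gamma z_w)\,q_t,\qquad D_t=\kappa(E+aG\gamma z_w)\,q_k-\kappa E\pi_k . \tag{5}$$
This leg also adds $a\kappa Gq_kq_t$ to the incentive of $w$.

The number $G$ has the sign of $1-a$, and $\pi_w\ge\frac16$. So for large $\Lambda$ we have
$$E<0,\qquad |aG/E|\le\frac{12a^2}{|a^2-1|}. \tag{6}$$

**One more leg for the hub.** Give $w$ the cost $(1+a)\varphi_w$, and let $w'$ be the other hub. So far the incentive of $w$ is
$$r_w=(\partial_wP_w-\varphi_w)+a(\partial_wP_{w'}-\varphi_w)+\sum_{\text{reports}}a\kappa Gq_kq_t , \tag{7}$$
where $G$ and $t$ depend on the report. Attach to $w$ a path from Lemma 6 that enforces
$$z_w\approx Q\Big(\frac12+\operatorname{cl}(r_w/\gamma)\Big). \tag{8}$$
The network is now a double spider whose legs have 2, 22 or 23 vertices. Lemma 3 turns the construction into a BNPG game. Fix any $\varepsilon$-Nash equilibrium.

**Step 1: all $|z_k|$ are at most $Z$.** For updates this follows from (4). For the hubs, (8) gives $|z_w|\le Q+1$. Neither statement needs an estimate of $y_k$ or $r_w$.

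Consider a report. For small $\gamma$, the bound on $z_w$ and (6) show that the incentives (5) satisfy the hypotheses of Lemma 4. Hence
$$q_t\approx-\frac{r_k}{\kappa(1+G\gamma z_w)},\qquad q_k\approx\frac{\pi_k}{1+(aG/E)\gamma z_w}. \tag{9}$$
Since $0<\pi_k\le\frac14$, the last expression differs from $\pi_k$ by at most $\frac12|aG/E|\gamma(Q+1)$. By (6), $|z_k|\le C$.

**Step 2: each hub runs its program.** By Step 1, estimate (3) applies. Define the registers before instruction $k$ by
$$A_k=\sum_{j<k:\ \varphi_j=0}z_j,\qquad B_k=\sum_{j<k:\ \varphi_j=1}z_j .$$
They start at $(A_3,B_3)=(z_1,z_2)$. Let $\xi$ be the point of $[0,1]^2$ nearest to $(z_1,z_2)/Q$. By (8), $(z_1,z_2)\approx Q\xi$.

By (3), $y_k$ is within $2\delta dZ+R\gamma$ of $B_k$ if $\varphi_k=0$, and of $A_k$ if $\varphi_k=1$. Choose $\delta$, and later $\gamma$, so that this error is at most $\eta/2$ after multiplication by any $\theta_k$ or by the absolute slope of any ramp in the programs.

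By (4), every update then adds the correct amount, up to $\eta$, to the correct register. Every report adds $z_k$ to $A$, where $|z_k|\le C$, and $\theta_ky_k$ is within $\eta$ of $\theta_kB_k$. So we have a $(C,\eta)$-run from $Q\xi$ with value
$$V=\sum_{\text{reports}}\theta_ky_k .$$

**Step 3: the hubs encode an approximate fixed point.** By (9) and the definition of $G$, the term of a report in (7) satisfies
$$a\kappa Gq_kq_t\approx-\frac{aGq_kr_k}{1+G\gamma z_w}=\gamma\Lambda\theta_ky_k\cdot\frac{q_k}{\pi_k(1+G\gamma z_w)}=\gamma\Lambda\theta_ky_k+O(\gamma^2).$$
By Lemma 7, the first two terms of (7) have total absolute value at most $(1+a)R\gamma$. For small $\gamma$ and $\varepsilon$ we obtain
$$|r_w/\gamma-\Lambda V|\le(1+a)R+1 .$$
Require $\Lambda\ge2(1+a)R+4$. Then $V\ge\frac12$ implies $r_w/\gamma\ge1$, and $V\le-\frac12$ implies $r_w/\gamma\le-1$.

Suppose $F_i(\xi)-\xi_i>\frac1{10}$. Lemma 8 gives $V\geq\frac12$ at $w_i$, so (8) gives $\xi_i\approx1$. This is impossible for small $\varepsilon$, because $F_i(\xi)\le1$. In the same way, $F_i(\xi)-\xi_i<-\frac1{10}$ gives $\xi_i\approx0$, which is impossible because $F_i(\xi)\ge0$.

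Hence $\|F(\xi)-\xi\|_\infty\le\frac1{10}$. This proves hardness, and Lemma 9 gives membership. ∎

## 5 Conclusion and Future Work

We classified the complexity of high-precision equilibria of heterogeneous BNPG games on double spiders, for every fixed rational strength of uniform altruism. The problem is polynomial at $a=0$ and $a=1$ and PPAD-complete otherwise. So the tractability of pure equilibria on trees [12] does not extend to high-precision mixed equilibria unless all of PPAD is solvable in polynomial time.

The reduction uses one hub for each coordinate of the fixed point. Whether a single hub, or even a path, suffices is a natural next question. The reduction also uses externality functions that differ between players and need not be concave. It would be interesting to know whether fully homogeneous games, or games with diminishing returns, are easier on trees.

## 6 Missing Proofs

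*Proof of Theorem 3.* Put $\tau=\varepsilon/(10+10an)$ and $K=\lceil n/\tau\rceil$, and write $\Delta g_u(k)=g_u(k+1)-g_u(k)\in[0,1]$. For $v\in N[u]$, the term $\partial_vP_u$ is the expectation of $\Delta g_u$ at the number of investors in $N[u]\setminus\{v\}$.

Round an exact equilibrium down to multiples of $1/K$. Each such term changes by at most $\tau$, and the probabilities 0 and 1 are preserved. So this grid contains an $(\varepsilon/10)$-Nash equilibrium.

The *summary* of a multiset of grid probabilities lists the power sums of degrees $0,\dots,d$, separately for its members that are at most $\frac12$ and for the others. Apply Fact 3 to the first group and to the complements of the second. For a suitable $d=O(\log(1/\tau))$, multisets with equal summaries then give Bernoulli sums within total variation distance $\tau$.

Summaries are additive, and multisets of at most $n$ members have only $(nK)^{O(d^2)}$ summaries. We list them, with one representative multiset each, by adding one member at a time. For a summary $\Sigma$ of $\deg u$ probabilities, let $E_u(\Sigma)$ be the expectation of $\Delta g_u$ under its representative, rounded to a multiple of $\tau$. Write $s(p)$ for the summary of a single probability.

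Label each vertex $v$ with a grid probability $p_v$ and a summary $\Sigma_v$. Call a labelling *valid* if two conditions hold at every $v$:

1. $\Sigma_v=\sum_{u\in N[v]}s(p_u)$.
2. The equilibrium condition holds with tolerance $\varepsilon/2$ when $D_v$ is replaced by the estimate
$$E_v(\Sigma_v-s(p_v))+a\sum_{u\in N_v}E_u(\Sigma_u-s(p_v))-c_v .$$

When the first condition holds everywhere, each estimate is within $2\tau(1+an)=\varepsilon/5$ of $D_v$. So the rounded equilibrium gives a valid labelling, and every valid labelling gives an $\varepsilon$-Nash equilibrium.

Both conditions at $v$ involve sums, over her neighbours, of terms determined by two adjacent labels. Root the tree. For each pair of labels of a vertex and its parent, decide whether the subtree has a valid extension, by processing the children one at a time and storing the reachable partial sums. There are $(nK)^{O(d^2)}$ labels and partial sums, which gives the stated running time. ∎

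*Proof of Lemma 9.* We may assume $\varepsilon<1$. The incentives are computable in polynomial time and have a common Lipschitz constant $L$ of polynomial bit length in the maximum norm. So the map (2) is also polynomial-time computable and Lipschitz. For such maps, finding a point that is moved by at most $\varepsilon'$, with $\varepsilon'$ in binary, is in PPAD [10].

Take $\varepsilon'=\varepsilon/(L+2)$, and round every coordinate within $\varepsilon'$ of 0 or 1 to that value. If $D_v>\varepsilon$ after rounding, then $D_v>\varepsilon'$ before rounding. This forces $p_v\ge1-\varepsilon'$, so $p_v$ was rounded to 1. The case $D_v<-\varepsilon$ is symmetric. ∎
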